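# On the Worst-Case Number of Delays in FROG Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frequency-resolved optical gating (FROG) characterizes an ultra-short laser pulse through the power spectra of its products with delayed copies of itself. When the power spectrum of the pulse is also measured, two delays are known to determine almost every band-limited pulse. This letter shows that no bounded number of delays determines all of them, even if spectral gaps are excluded. We consider signals of length $N$ whose Fourier support is an interval of $B\le (N+1)/2$ frequencies, and whose power spectrum is known. For prime $N$, every set of fewer than $K=\lfloor (B-1)/2\rfloor$ delays, counted up to sign, confuses two inequivalent pulses. Every set of $K+1$ delays determines all such pulses up to trivial ambiguities. At the largest bandwidth and for prime $N\geq 37$, uniqueness therefore holds exactly for the delay steps $L\le4$. For arbitrary $N$ and arbitrary real delays, more than $(B-2)/6$ delays are necessary. For blind FROG with prime $N$, one band-limited pulse and both spectra known, exactly $2B-2$ delays are needed to retain the information in the complete trace for all pairs. At the largest bandwidth, at most one delay can be omitted.

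## I. Introduction

Optical detectors record intensities, so the characterization of an ultra-short laser pulse is a phase retrieval problem. A standard solution is FROG, which gates the pulse with a delayed replica and records one power spectrum for each delay [2]. In blind FROG the gate is a second unknown pulse. In a scanning device every delay is a separate acquisition, and it is natural to ask how many are needed.

Building on the continuous analysis in [3], Bendory, Sidorenko and Eldar [1] studied the discrete problem. Their theorem gives uniqueness for almost all signals when one pulse is band-limited, the power spectra are known and all delays are measured. Motivated by successful reconstructions from fewer delays [4], they asked for the smallest number of measurements that guarantees uniqueness.

Subsequent work addressed this question for generic signals. Bendory, Edidin and Eldar [5] proved that three delays determine a generic band-limited pulse, and that two suffice if its power spectrum is given. Related results cover analytic signals [6] and the blind short-time Fourier transform [7], [8]. Pinilla [9] recently identified sign ambiguities of decimated traces, but these move almost every pulse out of its band. These results leave open how many delays are needed for a guarantee without an exceptional set. Such a guarantee requires some hypothesis on the pulse, because well-separated spectral components are ambiguous even when all delays are measured [10]. We assume only that the spectrum has no zeros inside its band.

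Our first contribution is a lower bound for FROG that is linear in the bandwidth $B$. For prime length, we match it to within one delay by a uniqueness theorem, which places the threshold at about $B/2$. The same construction shows that, for prime length, a fixed sampling pattern needs about $B^2/2$ trace entries or more to handle all pulses with connected spectrum in the band. In contrast, $2B$ entries handle a generic pulse [5]. For phase retrieval with generic frames, passing from generic signals to all signals costs at most a factor of about two [11], [12]. For FROG the cost grows with the bandwidth.

Our second contribution is the exact number of delays that preserves the information in a blind FROG trace of prime length. It shows that the unit delay step in [1] cannot be increased if all pairs determined by the complete trace are to remain determined.

Section II sets up the model and Section III states the results. The two theorems are proved in Sections IV and V, and Section VI lists the cases that remain open.

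## II. Model and Background

Let $\mathbf x_1,\mathbf x_2\in\mathbb C^N$ be periodic signals with discrete Fourier transforms (DFTs) $\hat{\mathbf x}_1,\hat{\mathbf x}_2$. Write $j=\sqrt{-1}$ and $\omega=e^{2\pi j/N}$. The blind FROG trace is

$$
\mathbf Z[k,m]=\Big|\sum_{n=0}^{N-1}\mathbf x_1[n]\,\mathbf x_2[n+m]\,\omega^{-kn}\Big|^2
=\frac1{N^2}\Big|\sum_{\ell=0}^{N-1}\hat{\mathbf x}_1[k-\ell]\,\hat{\mathbf x}_2[\ell]\,\omega^{m\ell}\Big|^2 .
\tag{II.1}
$$

FROG is the case $\mathbf x_1=\mathbf x_2=\mathbf x$. We observe the power spectra, together with $\mathbf Z[k,m]$ for all $k$ and for $m$ in a set of delays $\mathcal D$. The *complete trace* corresponds to $\mathcal D=\mathbb Z_N$. A *delay step* $L$ corresponds, as in [5], to $\mathcal D=\{mL:0\le m<\lceil N/L\rceil\}$.

We call a signal *gap-free of bandwidth $B$* if its Fourier support consists of exactly $B$ consecutive indices. Throughout,

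$$
3\le B\le (N+1)/2,\qquad d:=B-1,\qquad K:=\lfloor d/2\rfloor .
$$

The upper bound on $B$ is the band-limit condition of [1]. The band is known from the power spectrum, and after a modulation we may take it to be $\{0,\dots,d\}$. We identify a pulse with the sequence $a_\ell=\hat{\mathbf x}[\ell]$, $0\le \ell\le d$, extended by zero to all integers $\ell$.

Put $c_\nu(\theta)=\cos(\nu\theta/2)$, and define the $k$th *row*

$$
Y^a_k(\theta)=\sum_\ell a_\ell a_{k-\ell}\,e^{j(\ell-k/2)\theta}=\sum_\ell a_\ell a_{k-\ell}\,c_{k-2\ell}(\theta).
\tag{II.2}
$$

Since $2d<N$, the FROG trace is $\mathbf Z[k,m]=N^{-2}|Y_k^a(2\pi m/N)|^2$ for $0\le k\le 2d$, and it vanishes for the other $k$. This formula also defines the trace for real $m$. The function $|Y^a_k|^2$ is a polynomial in $\cos\theta$ of degree at most $\min(k,2d-k)$, so the complete trace determines it. The delays $m$ and $-m$ give the same FROG data. For FROG we therefore let $M$ denote the number of delays in $\mathcal D$ counted modulo $N$ and up to sign.

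Two pulses $a,b$ are *equivalent* if

$$
b_\ell=\gamma\zeta^\ell a_\ell\ \text{ for all }\ell,\qquad\text{or}\qquad b_\ell=\gamma\zeta^\ell\,\overline{a_\ell}\ \text{ for all }\ell,
\tag{II.3}
$$

where $|\gamma|=|\zeta|=1$. These are the trivial ambiguities of global phase, continuous time shift and conjugate reflection [5]. They preserve the power spectrum and every $|Y_k|$. We say that $\mathcal D$ is *sufficient* if any two gap-free pulses of bandwidth $B$ with the same power spectrum and the same FROG trace on $\mathcal D$ are equivalent.

We use the following two facts for an odd prime $N$.

- **Chebotarëv's theorem** (see [13]). Every square submatrix of $(\omega^{\nu\mu})_{0\le\nu,\mu<N}$ is nonsingular.
- **Its cosine analogue** [14, Theorem 1.2]. Every square submatrix of $(\cos(2\pi\nu\mu/N))_{0\le \nu,\mu\le (N-1)/2}$ is nonsingular.

## III. Lower Bounds and Uniqueness Results

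The lower bounds for FROG rest on a family of pulse pairs whose traces differ in only one row.

**Proposition 1.** *Let $w_1,\dots,w_{d-1}$ be nonzero real numbers, and let $a^\pm=(j,w_1,\dots,w_{d-1},\pm j)$. Then $|Y_k^{a^+}|\equiv|Y_k^{a^-}|$ for every $k\ne d$, and*

$$
|Y_d^{a^+}|^2-|Y_d^{a^-}|^2=-8\,c_d\,R_w,\qquad R_w:=\sum_{\ell=1}^{d-1}w_\ell w_{d-\ell}\,c_{d-2\ell}.
\tag{III.1}
$$

*In particular, $a^+$ and $a^-$ are inequivalent gap-free pulses with the same power spectrum.*

*Proof.* Rows $k<d$ do not involve the last entry, so they coincide. Rows $k>d$ do not involve the first entry, so they are complex conjugates. Finally, $Y_d^{a^\pm}=R_w\mp2c_d$. Since $c_dR_w\not\equiv0$, the complete traces differ. ∎

The function $R_w$ has $K$ free coefficients, which can be used to hide the difference at prescribed delays. Our main result shows that, for prime $N$, no other ambiguity requires more than one additional delay.

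**Theorem 2 (FROG).** *Let $N$ be prime and let $\mathcal D\subset\mathbb Z_N$ contain $M$ delays up to sign.*

1. *If $M<K$, then $\mathcal D$ is not sufficient.*
2. *If $M\ge K+1$, or if $M=K$ and $K$ is odd, then $\mathcal D$ is sufficient.*

*For arbitrary $N$, both statements hold for Lebesgue-almost every choice of $M$ real delays. Moreover,*

3. *for arbitrary $N$, no set of $M\le (B-2)/6$ real delays is sufficient.*

**Corollary 3.** *Let $N\ge37$ be prime and $B=(N+1)/2$. The delay step $L$ is sufficient if and only if $L\le4$.*

*Proof.* Here $K=\lfloor N/4\rfloor$. For $L=1$ we have $M=(N+1)/2$, and for $2\le L\le 4$ we have $M=\lceil N/L\rceil$. In both cases $M\ge K+1$. For $L\ge5$ and $N>31$,
$$M\le (N+4)/5<(N-3)/4\le K. \qquad ∎$$

The next corollary allows an arbitrary choice of individual trace entries.

**Corollary 4.** *Let $N$ be prime. Suppose that a fixed set of entries $(k,m)$ of the FROG trace, together with the power spectrum, determines up to equivalence every pulse whose Fourier support is a subinterval of $\{0,\dots,d\}$. Then this set has at least $\binom{B-1}{2}$ elements. There is such a set with $B^2$ elements.*

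It is proved in Section IV-B. The pulses behind Theorem 2 may have a large dynamic range, and they differ in one coefficient only. The following examples, verified in the Appendix, show that neither feature is needed for non-uniqueness.

**Proposition 5.** *Let $N=rL$ and let the delay step be $L$.*

1. *If $L\ge5$ and $r\ge4$ is even, then two inequivalent pulses of bandwidth $2r+2$ have the same measured trace and the same flat power spectrum on the band.*
2. *Let $L\ge14$, and define two pulses of bandwidth $7r$ by $a^\pm_\ell=u^\pm_{\lfloor \ell/r\rfloor}$, where*
$$
(u_0^\pm,\dots,u_6^\pm)=\big(j\sqrt3,\ \sqrt2,\ \sqrt3,\ \sqrt2,\ -\sqrt3,\ \sqrt2,\ \pm j\sqrt3\big).
$$
*They have the same measured trace and the same power spectrum, whose values on the band are $2$ and $3$. Every $b$ equivalent to $a^-$ satisfies $\|a^+-b\|_2>0.7\,\|a^+\|_2$.*

In the second example, no method can recover both pulses with relative error at most $0.35$, even from noiseless data.

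We turn to blind FROG, where delays are counted with their signs. Some pairs are ambiguous even for the complete trace [3], so we ask when discarding delays loses information.

**Theorem 6 (blind FROG).** *Let $N$ be prime, let $\mathcal D\subset\mathbb Z_N$, and suppose both power spectra are known.*

1. *If $|\mathcal D|\ge2B-2$ and $\hat{\mathbf x}_1$ is supported on $\{0,\dots,d\}$, then the data determine the complete trace.*
2. *If $|\mathcal D|<2B-2$, there are two pairs with the same data and different complete traces. In both pairs, $\mathbf x_1$ is gap-free of bandwidth $B$ and $\hat{\mathbf x}_2$ has no zeros. Each pair is determined by its complete trace and power spectra, up to global phases and a common shift.*
3. *If $|\mathcal D|<B-2$, there are two pairs with the same data and different complete traces in which all pulses are gap-free of bandwidth $B$.*

For $B=(N+1)/2$, the threshold in the first two parts is $N-1$. Thus every step $L\ge2$ loses uniqueness for some pair in the setting of [1].

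## IV. Proof of Theorem 2

### A. Zeros of cosine polynomials

Let $\Theta=\{\theta_1,\dots,\theta_M\}$, with $\theta_i=2\pi m_i/N$, represent the delays. For integer delays and odd $N$, we choose each $m_i$ even by adding $N$ if necessary. This does not change the data.

**Lemma 7.** *The following properties hold for every set of integer delays if $N$ is prime, and for almost every $\Theta\in\mathbb R^M$ in general.*

**(P1)** *A nonzero linear combination of $s$ functions $c_\nu$, with distinct $\nu\in\{0,\dots,2d\}$ of the same parity, vanishes at no more than $s-1$ points of $\Theta$.*

**(P2)** *The numbers $\cos\theta_i$ are distinct and different from $-1$. If $M\le d$, then*
$$G(\theta)=(1+\cos\theta)\prod_{i=1}^M(\cos\theta-\cos\theta_i)$$
*has nonzero mean over a period.*

*Proof.* Let $N$ be prime and write $m_i=2\mu_i$, so that $c_\nu(\theta_i)=\cos(2\pi\nu\mu_i/N)$. The $\mu_i$ are distinct up to sign modulo $N$. The same is true of integers $\nu\in[0,N-1]$ of one parity, because $N$ is odd. Hence (P1) follows from the cosine analogue of Chebotarëv's theorem.

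The first assertion of (P2) is clear. For the second, we reduce modulo $1-\omega$, as in the proof of Chebotarëv's theorem in [13]. The mean of $2^{M+1}G$ is the constant term of

$$
(z+z^{-1}+2)\prod_{i=1}^M\big(z+z^{-1}-\omega^{m_i}-\omega^{-m_i}\big),
$$

and it lies in $\mathbb Z[\omega]$. Apply the ring homomorphism $\mathbb Z[\omega]\to\mathbb Z_N$ with $\omega\mapsto1$. The image is the constant term of $(y+4)y^M$, where $y=z+z^{-1}-2$. This equals

$$
(-1)^M\left[4\binom{2M}{M}-\binom{2M+2}{M+1}\right]=(-1)^M\frac{2\,(2M)!}{M!\,(M+1)!}.
$$

It is nonzero modulo $N$, since $2M\le2d<N$.

For real delays, (P1) and (P2) require finitely many real-analytic functions of $\Theta$ to be nonzero. The case of a large prime shows that none of these functions vanishes identically. ∎

### B. The lower bounds

Collecting equal terms in (III.1) gives

$$
R_w=\sum_{\ell=1}^{K}\rho_\ell\,c_{d-2\ell},
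\tag{IV.1}
$$

where $\rho_\ell=2w_\ell w_{d-\ell}$ for $\ell<d/2$, and $\rho_{d/2}=w_{d/2}^2$ if $d$ is even. Up to an overall sign, every real vector $\rho$ without zero entries arises in this way.

Let $V$ be the real vector space of all $\rho\in\mathbb R^K$ for which the sum in (IV.1) vanishes on $\Theta$. By Proposition 1, $\mathcal D$ is not sufficient if $V$ contains a vector without zero entries. A real vector space is not a finite union of proper subspaces. It is therefore enough to find, for each $\ell$, some $\rho\in V$ with $\rho_\ell\neq0$.

*Part 1.* If $M<K$, choose $M+1$ indices that include $\ell$. There are $M$ linear constraints, so some nonzero $\rho\in V$ is supported on these indices. By (P1), none of its $M+1$ entries vanishes.

*Part 3.* For arbitrary $\Theta$, write

$$
H(\theta)=\prod_{i=1}^M(\cos\theta-\cos\theta_i)=\sum_{|s|\le M}g_se^{js\theta},\qquad g_{\pm M}=2^{-M}.
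$$

For each integer $f$, the function $Hc_f=\sum_s g_sc_{f+2s}$ vanishes on $\Theta$. Fix $\nu=d-2\ell$.

- If $\nu\ge2M$, take $f=\nu-2M$. The largest index occurring in $Hc_f$ is $\nu$.
- If $\nu<2M$, take $f=\nu+2M$. The smallest index occurring is $\nu$, and the largest is $\nu+4M\le6M-1\le d-2$.

In both cases $Hc_f$ has the form (IV.1), with $\rho_\ell\ne0$. This proves Part 3.

*Proof of Corollary 4.* For $2\le k\le 2d-2$, let $d_k=\min(k,2d-k)$. Place the pair of Proposition 1 on the subinterval $\{0,\dots,k\}$ if $k\le d$, and on $\{k-d,\dots,d\}$ otherwise. Its bandwidth is $d_k+1$, and its traces differ only in row $k$. By the proof of Part 1, that row must be sampled at least $\lfloor d_k/2\rfloor$ times. The total is

$$
\sum_{k=0}^{2d}\lfloor d_k/2\rfloor=\sum_{k=1}^d\big(\lfloor k/2\rfloor+\lfloor (k-1)/2\rfloor\big)=\binom d2 .
$$

Conversely, $d_k+1$ delays that are distinct up to sign determine row $k$ of the trace, for $0\le k\le 2d$. Hence $\sum_k(d_k+1)=B^2$ entries determine the complete trace. Part 2, proved below, then gives uniqueness. Pulses of bandwidth one or two are already determined by their power spectra. ∎

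### C. Two consecutive rows

For Part 2 we follow the row-by-row approach of [5], and avoid genericity by examining two rows at a time. Let $a,b$ be gap-free with $|a_\ell|=|b_\ell|$ for all $\ell$. Set

$$
\Delta_k=|Y_k^a|^2-|Y_k^b|^2,\qquad \langle u,v\rangle=\operatorname{Re}(u\bar v)\quad(u,v\in\mathbb C).
$$

Suppose that the first index at which $a$ and $b$ differ is $q$, where $2\le q\le d$. Define

$$
\begin{gathered}
\eta=a_0(a_q-b_q),\qquad \xi=a_1(a_q-b_q),\qquad \xi'=a_0(a_{q+1}-b_{q+1}),\\
\sigma=a_1(a_q+b_q),\qquad \sigma'=a_0(a_{q+1}+b_{q+1}),\\
R=\sum_{\ell=1}^{q-1}a_\ell a_{q-\ell}\,c_{q-2\ell},\qquad
T=\sum_{\ell=2}^{q-1}e_\ell\, c_{q+1-2\ell},\qquad e_\ell=a_\ell a_{q+1-\ell}.
\end{gathered}
$$

Then $\eta,\xi\neq0$, and $\xi'=\sigma'=0$ if $q=d$. We have

$$
Y_q^a=R+2a_0a_qc_q,\qquad Y^a_{q+1}=T+2a_1a_qc_{q-1}+2a_0a_{q+1}c_{q+1}.
$$

The same formulas hold for $b$, with $a_q,a_{q+1}$ replaced by $b_q,b_{q+1}$. Since the moduli agree, subtraction gives

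$$
\Delta_q=4c_q\langle R,\eta\rangle,
\tag{IV.2}
$$

$$
\Delta_{q+1}=4\big(c_{q-1}\langle T,\xi\rangle+c_{q+1}\langle T,\xi'\rangle+\kappa\, c_{q-1}c_{q+1}\big),
\tag{IV.3}
$$

where $\kappa=\langle\sigma,\xi'\rangle+\langle\sigma',\xi\rangle$. If $\kappa=0$ and $\xi'=\lambda\xi$ with $\lambda$ real, then (IV.3) factors as

$$
\Delta_{q+1}=4\,(c_{q-1}+\lambda c_{q+1})\,\langle T,\xi\rangle .
\tag{IV.4}
$$

**Lemma 8.** *If $\langle R,\eta\rangle\equiv0$ and $\langle T,\xi\rangle\equiv0$, then $a_\ell/a_{\ell-1}$ is a real multiple of $a_1/a_0$ for $1\le\ell\le q-1$.*

*Proof.* The functions $c_\nu$, $\nu\geq0$, are linearly independent. Hence, for $2\le\ell\le q-1$,

$$a_{\ell-1}a_{q+1-\ell}\in j\eta\,\mathbb R,\qquad a_\ell a_{q+1-\ell}\in j\xi\,\mathbb R .$$

Divide the second number by the first, and use $\xi/\eta=a_1/a_0$. ∎

**Lemma 9.** *Let $1\le h\le d$. If $\Delta_k\equiv0$ for all $k\le h+1$, then some pulse equivalent to $b$ agrees with $a$ on $\{0,\dots,h\}$.*

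*Proof.* Normalize $a$ so that $a_0,a_1>0$. Replace $b$ by an equivalent pulse that agrees with $a$ on the longest possible initial segment. This segment contains $0$ and $1$. Suppose that the first difference is at some $q\le h$. By (IV.2), $\langle R,\eta\rangle\equiv0$.

We claim that $\langle T,\xi\rangle\equiv0$ as well. For $q=2$ the sum $T$ is empty. For $q\ge3$, the product formula for cosines and the symmetry $e_\ell=e_{q+1-\ell}$ turn (IV.3) into

$$
\frac{\Delta_{q+1}}4=\sum_{\ell=2}^{q-1}\Big(\langle e_\ell,\xi\rangle\cos(\ell-1)\theta+\langle e_\ell,\xi'\rangle\cos\ell\theta\Big)+\frac\kappa2\big(\cos\theta+\cos q\theta\big).
$$

All coefficients of this cosine polynomial vanish. The coefficient of $\cos q\theta$ gives $\kappa=0$. Those of $\cos\theta$ and $\cos(q-1)\theta$ then give

$$\langle e_2,\xi\rangle=0,\qquad \langle e_{q-1},\xi'\rangle=0 .$$

Since $e_{q-1}=e_2\ne0$, the number $\xi'$ is a real multiple of $\xi$. Thus (IV.4) applies, and the claim follows.

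By Lemma 8, the entries $a_0,\dots,a_{q-1}$ are real. The relation $\langle a_1a_{q-1},\eta\rangle=0$ now says that $a_q-b_q$ is purely imaginary. As $|a_q|=|b_q|$ and $a_q\ne b_q$, we get $b_q=\overline{a_q}$. Then $\bar b$ agrees with $a$ on $\{0,\dots,q\}$, contradicting the choice of $b$. ∎

### D. The upper bound

After discarding delays, we may assume that $M$ is the odd element of $\{K,K+1\}$. Then $M\le d\le2M+1$. Suppose that every $\Delta_k$ vanishes on $\Theta$. We show that $a$ and $b$ are equivalent.

*Step 1: the short rows vanish identically.* By (II.2), the mean of $|Y_k^a|^2$ is $\sum_\ell|a_\ell a_{k-\ell}|^2$, and its coefficient of $e^{jk\theta}$ is $|a_0a_k|^2$. Both depend only on the power spectrum. Hence

$$\Delta_k\in\operatorname{span}\{\cos\theta,\dots,\cos(k-1)\theta\},$$

and (P1) gives $\Delta_k\equiv0$ for $k\le M+1$.

The index $k=M+2$ is odd, so $Y_k^a(\pi)=Y_k^b(\pi)=0$. Thus $\Delta_{M+2}$ is a polynomial in $\cos\theta$, of degree at most $M+1$, that vanishes at $-1$ and at every $\cos\theta_i$. It is therefore a constant multiple of $G$. Its mean is zero, so (P2) gives $\Delta_{M+2}\equiv0$.

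*Step 2: the two halves of the band.* If $d\le M+1$, Lemma 9 completes the proof. Otherwise, it allows us to assume that $b=a$ on $\{0,\dots,M+1\}$.

Reversing the order of the coefficients exchanges rows $k$ and $2d-k$. Applying Step 1 and Lemma 9 to the reversed pulses, we find that one of the relations (II.3) holds on $\{p,\dots,d\}$, where $p=d-M-1\le M$.

Both intervals contain $M$ and $M+1$. If the relation on the upper interval is $b_\ell=\gamma\zeta^\ell a_\ell$, these two indices force $\gamma=\zeta=1$, and so $b=a$.

If it is $b_\ell=\gamma\zeta^\ell\overline{a_\ell}$, choose square roots of $\gamma$ and $\zeta$, and multiply both pulses by $\gamma^{-1/2}\zeta^{-\ell/2}$. We obtain

$$
b=a\ \text{ on }\{0,\dots,M+1\},\qquad b=\bar a\ \text{ on }\{p,\dots,d\}.
\tag{IV.5}
$$

*Step 3: one conjugation applies to the whole band.* Assume (IV.5) and $b\ne a$. Let $q\ge M+2$ be the first index at which the pulses differ. Then $a_p,\dots,a_{q-1}$ are real. For $\ell\in\{q,q+1\}$, the difference $a_\ell-b_\ell$ is imaginary and the sum $a_\ell+b_\ell$ is real.

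By (P1), $c_q$ has no zero in $\Theta$. Hence (IV.2) shows that $\langle R,\eta\rangle$ vanishes on $\Theta$. It is a combination of $\lfloor q/2\rfloor\le M$ cosines, so it vanishes identically by (P1).

In particular, $a_1a_{q-1}\in j\eta\,\mathbb R=a_0\mathbb R$, so $a_1/a_0$ is real. It follows that $\xi,\xi'\in ja_0\mathbb R$ and $\sigma,\sigma'\in a_0\mathbb R$. Thus $\kappa=0$ and (IV.4) applies. Its last factor $\langle T,\xi\rangle$ is a combination of $\lfloor(q-1)/2\rfloor$ cosines. There are two cases.

- If $q<d$, then $\lfloor(q-1)/2\rfloor\le M-1$, and $c_{q-1}+\lambda c_{q+1}$ has at most one zero in $\Theta$.
- If $q=d$, then $\lfloor(q-1)/2\rfloor\le M$ and $\lambda=0$, and $c_{q-1}$ has no zero in $\Theta$.

In both cases (P1) gives $\langle T,\xi\rangle\equiv0$. By Lemma 8, all ratios $a_\ell/a_{\ell-1}$ with $1\le \ell\le q-1$ are real. Since $a_{q-1}$ is real, so are $a_0,\dots,a_{q-1}$. Therefore $b=\bar a$ on the entire band, and the pulses are equivalent. ∎

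## V. Proof of Theorem 6

*Part 1.* With $a_\ell=\hat{\mathbf x}_1[\ell]$, equation (II.1) reads

$$
N^2\,\mathbf Z[k,m]=\Big|\sum_{\ell=0}^d a_\ell\,\hat{\mathbf x}_2[k-\ell]\,\omega^{-m\ell}\Big|^2 .
\tag{V.1}
$$

For fixed $k$, this is a combination of the characters $\omega^{sm}$ with $|s|\le d$. These are distinct because $2d<N$. The power spectra determine the constant term. By Chebotarëv's theorem, any $2d=2B-2$ delays determine the other $2d$ coefficients.

*Part 2.* Enlarge $\mathcal D$ to exactly $2d-1$ elements. The real-valued functions

$$
f[n]=\sum_{s=1}^d\big(h_s\omega^{sn}+\overline{h_s}\,\omega^{-sn}\big)
$$

form a real space of dimension $2d$, so some nonzero $f$ vanishes on $-\mathcal D$. By Chebotarëv's theorem, every $h_s$ is nonzero. Scale $f$ so that $\sum_s|h_s|<1$, and set

$$
P^\pm(z)=1\pm\sum_{s=1}^dh_sz^s,\qquad \mathbf x_1^\pm[n]=P^\pm(\omega^n),\qquad \mathbf x_2=\delta,
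$$

where $\delta$ is the unit impulse at zero. The pairs $(\mathbf x_1^\pm,\mathbf x_2)$ have the required Fourier supports and the same power spectra. Their traces are $\mathbf Z^\pm[k,m]=|\mathbf x_1^\pm[-m]|^2$, so

$$
\mathbf Z^+[k,m]-\mathbf Z^-[k,m]=2f[-m].
$$

This difference vanishes on $\mathcal D$, but not on all of $\mathbb Z_N$.

Now let $(\mathbf x_1',\mathbf x_2')$ have the same power spectra and complete trace as $(\mathbf x_1^+,\delta)$. Compare the coefficients of $\omega^{dm}$ in (V.1). They show that $\hat{\mathbf x}_2'[k]\,\overline{\hat{\mathbf x}_2'[k-d]}$ does not depend on $k$. Since $|\hat{\mathbf x}_2'|\equiv1$ and $d$ generates $\mathbb Z_N$, the vector $\hat{\mathbf x}_2'$ is a unimodular multiple of a character. After a phase change and a common shift, we may assume that $\mathbf x_2'=\delta$.

Write $\mathbf x_1'[n]=P'(\omega^n)$ with $\deg P'\le d$. The trace gives $|P'|=|P^+|$ at the $N\ge2d+1$ roots of unity, and hence on the whole unit circle. The power spectrum gives $|P'(0)|=1$.

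We finish with the usual minimum-phase argument (cf. [15]). The polynomial $P^+$ has no zero in the closed unit disk. Thus $P'/P^+$ is holomorphic there, and it has modulus one both on the boundary and at the origin. By the maximum principle it is constant. The same proof applies to $P^-$.

*Part 3.* For nonzero complex numbers $w_1,\dots,w_{d-1}$, take

$$
\hat{\mathbf x}_1^\pm=(j,w_1,\dots,w_{d-1},\pm j),\qquad
\hat{\mathbf x}_2^\pm=(j,\overline{w_1},\dots,\overline{w_{d-1}},\pm j)
$$

on the band. Rows $k<d$ of the two traces coincide. On the indices $1,\dots,d$, one pair is obtained from the other by conjugating and exchanging the two spectra. This operation preserves the modulus in (II.1), so rows $k>d$ coincide as well. In row $d$, with $\theta=2\pi m/N$,

$$
N^2\mathbf Z^\pm[d,m]=\big(Q(\theta)\mp2c_d(\theta)\big)^2,\qquad
Q(\theta)=\sum_{\ell=1}^{d-1}t_\ell\,e^{j(\ell-d/2)\theta},
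$$

where $t_\ell=w_{d-\ell}\overline{w_\ell}$. The function $Q$ is real because $t_{d-\ell}=\overline{t_\ell}$.

The vectors $t$ with this symmetry form a real space of dimension $d-1$. Enlarge $\mathcal D$ to $d-2$ elements, and choose $t\neq0$ in this space so that $Q$ vanishes at these delays. By Chebotarëv's theorem, all $t_\ell$ are nonzero. Hence $t$ or $-t$ is realized by some $w$. The two traces then agree on $\mathcal D$. The complete traces differ, because $c_dQ$ is a nonzero trigonometric polynomial of degree less than $N/2$. ∎

## VI. Discussion

Two delays and the power spectrum determine a generic band-limited pulse, but a guarantee for all gap-free pulses needs a number of delays proportional to the bandwidth. For prime length, only the number of delays matters, up to one borderline value, and not their positions. The ambiguous pulses constructed here form a set of measure zero, so our bounds are consistent with the generic theorems.

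Three cases remain open.

- For even $K$, Theorem 2 does not decide whether exactly $K$ delays are sufficient.
- For composite $N$ or specially chosen real delays, we know only that the smallest sufficient set of real delays has more than $(B-2)/6$ and at most $K+1$ elements.
- For blind FROG with prime $N$ and two gap-free pulses of bandwidth $B$, Theorem 6 places the number of delays needed to determine the complete trace between $B-2$ and $2B-2$.

The uniqueness results above concern noiseless data. It would be interesting to know how many delays give uniformly stable recovery when the spectrum has bounded dynamic range.

## Appendix: Proof of Proposition 5

The measured delays correspond to $\theta=2\pi m/r$. In both parts, the assumptions give $N\ge2B-1$.

*Part 1.* Apply Proposition 1 with $d=2r+1$, taking $w_\ell=-1$ for $\ell\le r/2$ and $w_\ell=1$ otherwise. Then

$$R_w=2\sum_{\ell=1}^rw_\ell\, c_{2r+1-2\ell}.$$

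At the measured delays, $c_{2r-\nu}=c_\nu$. The terms $\ell$ and $r+1-\ell$ therefore cancel, and $R_w$ vanishes.

*Part 2.* We use a product construction of the kind that appears in the radar ambiguity problem [16]. Let

$$P(z)=1+z+\dots+z^{r-1},\qquad U^\pm(z)=\sum_{i=0}^6u_i^\pm z^i,$$

so that $A^\pm(z):=\sum_\ell a^\pm_\ell z^\ell=P(z)U^\pm(z^r)$. At a measured delay $e^{jr\theta}=1$, and hence

$$
\sum_ke^{jk\theta/2}\,Y_k^{a^\pm}(\theta)\,z^k=A^\pm(z)A^\pm(e^{j\theta}z)=P(z)P(e^{j\theta}z)\,U^\pm(z^r)^2 .
$$

The polynomial $P(z)P(e^{j\theta}z)$ has degree $2r-2$, and its $s$th coefficient is a real multiple of $e^{js\theta/2}$. Let $v_i^\pm$ be the coefficients of $U^\pm(z)^2$, extended by zero. Since $e^{jr\theta/2}=\pm1$, it follows that

$$
|Y_k^{a^\pm}(\theta)|=|\alpha\, v^\pm_i+\beta\, v^\pm_{i-1}|,\qquad i=\lfloor k/r\rfloor,
$$

where $\alpha,\beta$ are real and are the same for both pulses.

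It suffices to check that each pair $(v_{i-1}^-,v_i^-)$ is obtained from $(v_{i-1}^+,v_i^+)$ by a common sign change, a common conjugation, both, or neither. We have $v_i^-=v_i^+$ for $i\le5$, and $v_i^-=\overline{v_i^+}$ for $i\ge7$. The real entries satisfy

$$
u_1u_4+u_2u_3=0,\qquad 2u_1u_5+2u_2u_4+u_3^2=0,\qquad u_2u_5+u_3u_4=0 .
$$

Hence

$$(v_5^\pm,v_6^\pm,v_7^\pm)=(2j\sqrt6,\ \mp6,\ \pm2j\sqrt6),$$

which verifies the two remaining pairs. The measured traces therefore agree.

Finally, $\|a^\pm\|_2^2=18r$. If $b$ is equivalent to $a^-$, summing over the seven blocks gives

$$
\Big|\sum_\ell a^+_\ell\overline{b_\ell}\Big|\le r\max_{|z|=1}\big|2z+3z^2+2z^3+3z^4+2z^5\pm3(1-z^6)\big| ,
$$

where the sign depends on whether the equivalence involves conjugation. After division by $z^3$, the expression inside the modulus has real part at most $12$ and imaginary part at most $6$ in absolute value. The maximum is thus at most $6\sqrt5$, and

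$$
\|a^+-b\|_2^2\ge2\big(1-\sqrt5/3\big)\|a^+\|_2^2>0.5\,\|a^+\|_2^2 . \qquad ∎
$$
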